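# THE ACCURACY OF γ-ACTIVE OPTIMALITY CONDITIONS FOR FINITE SYSTEMS OF STRONGLY CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

□ *In this article, we study how closely the optimality condition based on subdifferential γ-active constraints locates the solution of a convex program. We consider a linear objective on $\mathbb R^n$, $n\ge3$, and finitely many strongly convex constraints satisfying the Slater condition. Let $E(\gamma)$ be the largest distance from the solution to a feasible point that satisfies the optimality condition, and let $p_n=2+\lfloor (n-2)^2/4\rfloor$. We construct a problem with one constraint for which $E(\gamma)\ge\sqrt\gamma\,(\log(1/\gamma))^{-1/p_n-o(1)}$. We then prove that the exponent is exact: for every problem in the class and every $p>p_n$, the function $E(\gamma)/\sqrt\gamma$ belongs to $L^p((0,1),d\gamma/\gamma)$. Both results also hold for the Goldstein stationary points of strongly convex functions on $\mathbb R^{n-1}$.*

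**Keywords** Active constraints; Convex optimization; Error bounds; Goldstein subdifferential; Semi-infinite programming.

**Mathematics Subject Classification** 90C25; 90C34; 49J52.

## 1. INTRODUCTION

An optimal point of a semi-infinite program may have no active constraint. For linear problems, Goberna, López, and Todorov [5] overcame this difficulty by admitting all constraints that become active within a distance γ of the point. Martínez-Legaz, Todorov, and Zetina [9] carried the idea over to convex problems in two ways, each giving a necessary optimality condition for every $\gamma>0$. We ask how close these conditions come to being sufficient as γ tends to zero.

The problems we consider have the form

$$\text{Inf } c'x\quad s.t.\ f_t(x)\le0,\quad t\in T,\tag{1}$$

where $c\ne0_n$ and the $f_t$ are finite valued convex functions on $\mathbb R^n$. We write $F$ for the feasible set, $|\cdot|$ for the Euclidean norm, and $f_t^*$ for the conjugate of $f_t$.

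**Definition 1** ([9]). The sets of subdifferential and linearization γ-active constraints at $x$ are

$$W_\partial(x,\gamma):=\{u\mid u\in\partial f_t(y)\text{ for some }t,y\text{ with }f_t(y)=0,\ |y-x|<\gamma\},$$

$$W_L(x,\gamma):=\{u\mid u'y=f_t^*(u)\text{ for some }t,y\text{ with }|y-x|<\gamma\}.$$

Under the Slater condition, every solution $x$ of (1) satisfies

$$-c\in\operatorname{cl}\operatorname{cone}W_\partial(x,\gamma)\tag{2}$$

for all $\gamma>0$ [9, Corollary 23]. The same holds with the larger set $W_L$ [9, Propositions 25 and 34], and [9, Example 26] shows that the two cones already differ for a parabola. We work under the following assumption.

**(A)** *$T$ is finite and nonempty, each $f_t$ is strongly convex, and the Slater condition holds.*

Then $F$ is compact and (1) has a unique solution.

**Definition 2.** If (1) has a unique solution $x^*$, the error of condition (2) is

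$$E_\partial(\gamma):=\sup\{|x-x^*|\mid x\in F\text{ satisfies (2)}\}.$$

The error $E_L(\gamma)$ is defined in the same way from $W_L$.

**Example 3.** Take $n\ge2$, $|c|=1$, $\gamma<1$, and the single constraint $|x|^2-1\le0$, so that $x^*=-c$. When it is nonempty, $W_\partial(x,\gamma)$ is a spherical cap smaller than a hemisphere, and hence $E_\partial(\gamma)\le\gamma$. The linearization contains the tangent hyperplane at $x^*$, whose distance from a unit vector $x$ is $|x-x^*|^2/2$. Hence $E_L(\gamma)\ge\sqrt{2\gamma}$.

One may hope that, under (A), the subdifferential condition always keeps a part of this advantage. A closely related question has been studied for the subdifferential of Goldstein [6]. For a convex function $\varphi$ with a unique minimizer $y^*$, put

$$E_G(\gamma):=\sup\Big\{|y-y^*|\ \Big|\ 0\in\operatorname{conv}\bigcup_{|v|\le\gamma}\partial\varphi(y+v)\Big\}.$$

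Following Davis and Jiang [2], Kong and Lewis [7] relate the fast convergence of Goldstein-type methods to a growth property that implies $E_G(\gamma)=O(\gamma)$. Gebken [4] obtains distance bounds of order $\sqrt\gamma$ under quadratic growth and a semismoothness condition. That order is attained by $\max\{y_1^2,|y_2|\}$ (compare [4, Example 1]), which is not strongly convex. For strongly convex functions, Lewis and Pirani [8, Theorem 4.6] prove the growth property of [7] in the piecewise $C^2$ case. They also give strongly convex examples in the plane where it fails, with errors of order $\gamma^{2/3}$ [8, Examples 2.4 and 2.5]. To our knowledge, the worst case under strong convexity has remained undetermined between $\gamma^{2/3}$ and $\gamma^{1/2}$.

We determine both the power of γ and the power of the logarithm that accompanies it. For $n\ge3$, let

$$p_n:=2+\left\lfloor\frac{(n-2)^2}{4}\right\rfloor,$$

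so that $p_3,p_4,\ldots$ are $2,3,4,6,8,11,\ldots$. Theorem 8 gives a problem satisfying (A), with one constraint, such that

$$E_\partial(\gamma)\ \ge\ \frac{\sqrt\gamma}{C\,(\log\frac1\gamma)^{1/p_n}\,(\log\log\frac1\gamma)^{2/p_n}}\quad\text{for all small }\gamma.\tag{3}$$

Thus no error bound $O(\gamma^\alpha)$ with $\alpha>1/2$ follows from (A) and (2). On the other hand, Corollary 12 shows that every problem satisfying (A) has $E_\partial(\gamma)=o(\sqrt\gamma)$, and in fact

$$\int_0^1\Big(\frac{E_\partial(\gamma)}{\sqrt\gamma}\Big)^p\,\frac{d\gamma}{\gamma}<\infty\tag{4}$$

for all $p>p_n$. By (3), this can fail for every $p<p_n$. We do not decide the endpoint $p=p_n$. The same statements hold for $E_G$ and strongly convex functions on $\mathbb R^{n-1}$.

Section 2 collects three lemmas. Section 3 contains the construction, and Section 4 proves that its exponent is optimal.

## 2. PRELIMINARIES

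The letter $C$ denotes positive constants that may change from line to line. They may depend on the problem, but not on γ or on the small parameter δ used below. We write $X\asymp Y$ when $X/C\le Y\le CX$. The errors defined above are nondecreasing in γ.

The first lemma relates $E_G$ to $E_\partial$.

**Lemma 4.** *Let $\varphi:\mathbb R^{n-1}\to\mathbb R$ be strongly convex, with minimum $\varphi(0)=0$. The problem*

$$\text{Inf }x_n\quad s.t.\ \varphi(y)+\tfrac12x_n^2-x_n\le0,\qquad x=(y,x_n),$$

*satisfies (A), has the solution $0_n$, and $E_G(\gamma)\le E_\partial(C\gamma)$ for small γ.*

*Proof.* The constraint is strongly convex, $(0,1)$ is a Slater point, and $x_n\ge0$ on $F$. Suppose that a convex combination $\sum\lambda_ig_i$ vanishes, where $g_i\in\partial\varphi(y+v_i)$ and $|v_i|\le\gamma\le1$. The subgradient inequality gives

$$\sum\lambda_i\varphi(y+v_i)\le\sum\lambda_i\varphi(v_i)\le C\gamma,$$

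so $|y|\le C\sqrt\gamma$. The function $h:=1-\sqrt{1-2\varphi}$ is Lipschitz near $0$, and the constraint is active on its graph. Hence, for small γ, the vectors $(g_i,h(y+v_i)-1)$ belong to $W_\partial((y,h(y)),C\gamma)$. Their combination with weights $\lambda_i$ is a positive multiple of $(0,-1)$. □

Next we put condition (2) in a normalized form. Assume (A), translate so that $x^*=0_n$, and fix a Slater point $\hat x$. Since $c'\hat x>0$, we may scale $c$ so that $c'\hat x=1$.

**Lemma 5.** *In this setting, let γ be small and let $x\in F$ satisfy (2). Then $|x|\le C\sqrt\gamma$ and $0\le c'x\le C\gamma$. Moreover, there are $t_i\in T$, vectors $y_i,u_i$, and weights $\lambda_i\ge0$, $i=1,\dots,n$, such that:*

(i) *$\sum\lambda_i=1$, $\sum\lambda_iu_i=-c$, $u_i'\hat x=-1$, and $|u_i|\le C$.*

(ii) *$|y_i-x|\le\gamma$, $f_{t_i}(y_i)=0$, and $u_i'y\le u_i'y_i$ whenever $f_{t_i}(y)\le0$.*

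(iii) *$u_i'y_i\ge|y_i|^2/C$ and $\lambda_iu_i'y_i\le C\gamma$.*

*Proof.* Define $U$ as $W_\partial(x,\gamma)$, but with $|y-x|\le\gamma$. This set is compact, and it is bounded uniformly in $x\in F$ and $\gamma\le1$. If $u\in\partial f_t(y)$ and $f_t(y)=0$, then $u'(\hat x-y)\le f_t(\hat x)<0$. So $u'(\hat x-x)\le-1/C$ on $U$ for small γ, and cone $U$ is closed.

By Carathéodory's theorem, $-c=\sum_{i=1}^n\lambda_iu_i$ with $u_i\in U$ and $\lambda_i\ge0$. The corresponding $t_i,y_i$ satisfy (ii), and the preceding bounds give $\sum\lambda_i\asymp1$. Strong convexity and $f_{t_i}(0)\le0$ give $u_i'y_i\ge|y_i|^2/C$. All terms on the left of

$$c'x+\sum\lambda_iu_i'y_i=\sum\lambda_iu_i'(y_i-x)\le C\gamma$$

are therefore nonnegative. This proves (iii) and both bounds on $x$. It follows that $-u_i'\hat x\asymp1$, so we can rescale $u_i$ and $\lambda_i$ to have $u_i'\hat x=-1$. Then $\sum\lambda_i=c'\hat x=1$. □

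The last lemma bounds the sum of the drops of a decreasing sequence of functions. It is a version, for Moreau envelopes, of the device of Dudley [3] and Bronshtein and Ivanov [1] of representing a point and a normal by their sum. Superscripts denote coordinates.

**Lemma 6.** *Let Ω be a finite set and $\eta:\Omega\to\mathbb R^q$, $q\ge0$. Let $\Psi_0\ge\dots\ge\Psi_M$ be real functions on Ω with $\Psi_0-\Psi_M\le\beta$, and let $b,\sigma_1,\dots,\sigma_q>0$. Suppose that for each ν in a set $V\subseteq\{1,\dots,M\}$ there is an affine function $h_\nu$, with gradient $\zeta_\nu$, such that*

$$h_\nu\circ\eta\le\Psi_{\nu-1},\qquad D_\nu:=\max_\Omega(h_\nu\circ\eta-\Psi_\nu)\ge b,\qquad\max_\Omega|\zeta_\nu^s\eta^s|\le\sigma_s\quad(1\le s\le q).$$

*Then $\sum_{\nu\in V}D_\nu\le C_q\,\beta\prod_{s=1}^q\max\{1,\sigma_s/b\}^{1/2}$.*

*Proof.* We may assume that $\sigma_s\ge b$. After rescaling the coordinates, $|\eta^s|\le\sqrt{\sigma_s}$ and $|\zeta^s_\nu|\le\sqrt{\sigma_s}$. Put

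$$\Phi_\nu(z):=\min_\Omega\big(\Psi_\nu+\tfrac12|\eta-z|^2\big).$$

These functions decrease with ν, and $\Phi_0-\Phi_M\le\beta$. For $\nu\in V$, let $\eta_\nu$ be the value of η at a point attaining $D_\nu$, and put $z_\nu:=\eta_\nu+\zeta_\nu$. Minimizing $h_\nu+\frac12|\cdot-z|^2$ over $\mathbb R^q$ gives

$$\Phi_{\nu-1}(z)\ge h_\nu(\eta_\nu)+\tfrac12|\eta_\nu-z|^2-\tfrac12|z-z_\nu|^2\ge\Phi_\nu(z)+D_\nu-\tfrac12|z-z_\nu|^2.$$

Thus $\Phi_{\nu-1}-\Phi_\nu\ge D_\nu/2$ on the ball of radius $\sqrt b$ about $z_\nu$. This ball lies in the box $\prod_s[-3\sqrt{\sigma_s},3\sqrt{\sigma_s}]$. Summing over ν and integrating over the box proves the claim. For $q=0$ no integration is needed. □

## 3. A LOWER BOUND VIA A SINGLE CONSTRAINT

Our function is a supremum of V-shaped functions tilted along their common valley. This idea appears in [8, Example 2.5], and for $n=3$ the construction is a discrete version of that example with different parameters. The new ingredient in higher dimension is a chain of $k$ tilts, each balanced by the next. Every choice of $k$ directions, one from each of $k$ packings of a sphere, then produces a distant stationary point at a scale of its own.

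### 3.1. The Construction

Let $a:=\lfloor(n-2)/2\rfloor$ and $k:=\lceil(n-2)/2\rceil$. Then $ak=p_n-2$ and $\mathbb R^{n-1}=\mathbb R^{a+1}\times\mathbb R^k$.

Fix a large $\nu_0$. For integers $\nu\ge\nu_0$ put $\varepsilon_\nu:=1/(\nu\log^2\nu)$, and choose $N_\nu\asymp\varepsilon_\nu^{-a/2}$ and unit vectors

$$e(\nu,r,q)\in\mathbb R^{a+1},\qquad1\le r\le k,\quad1\le q\le N_\nu,$$

such that the inner product of any two of them with the same ν is at most $1-4\varepsilon_\nu$ in absolute value. For $a\ge1$, a packing of a fixed small spherical cap with separation $\sqrt{8\varepsilon_\nu}$ provides them. For $a=0$ we have $k=1$, and we take $N_\nu=1$.

List all words $(\nu,q_1,\dots,q_k)$ with $1\le q_r\le N_\nu$ in lexicographic order. Let $\kappa_r(j)$ be the number of different prefixes $(\nu,q_1,\dots,q_r)$ among the first $j$ words, so that $\kappa_k(j)=j$. For the $j$th word, define

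$$\delta_j:=\varepsilon_\nu,\qquad\ell_j:=1+4\sum_{\mu\ge\nu}\varepsilon_\mu,\qquad e_{j,r}:=e(\nu,r,q_r),$$

$$\rho_{j,r}:=16^{\kappa_r(j)},\qquad\gamma_j:=\delta_j/\rho_{j,k}^2.$$

Define vectors $A_{j,r}\in\mathbb R^k$ by

$$A_{j,r}'\xi:=\delta_j\Big(\frac{2\xi_{r-1}}{\rho_{j,r-1}}-\frac{\xi_r}{\rho_{j,r}}\Big),$$

where the first term is omitted if $r=1$. Finally, put

$$\psi(v,\xi):=\sup_{j,r}\Big\{\ell_j|e_{j,r}'v|+A_{j,r}'\xi-\tfrac14\delta_j\gamma_j\Big\},\qquad\varphi:=\psi+\tfrac12|\cdot|^2.\tag{5}$$

The numbers $\ell_j$ are bounded, while $A_{j,r}\to0$ and $\delta_j\gamma_j\to0$. Hence ψ is finite and convex, and $\psi\ge0=\psi(0)$. So φ is strongly convex with minimum $\varphi(0)=0$.

**Lemma 7.** *Let $0\le\tau\le1$ and $\xi=(\rho_{j,1},\dots,\rho_{j,k-1},\tau\rho_{j,k})$. Then, for $r=1,\dots,k$,*

$$(\pm\ell_je_{j,r},A_{j,r})\in\partial\psi(\pm\gamma_je_{j,r},\gamma_j\xi).$$

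*Proof.* At these two points, the term of (5) with index $(l,s)$, divided by $\gamma_j$, equals

$$V(l,s):=\ell_l|e_{l,s}'e_{j,r}|+A_{l,s}'\xi-\frac{\delta_l\gamma_l}{4\gamma_j}.$$

We have $V(j,r)\ge\ell_j-\frac54\delta_j$, and $V(j,r)\ge\ell_j+\frac34\delta_j$ if $r\ge2$.

(Case 1) Let $l=j-i$ with $i\ge1$. Then $\ell_l\le\ell_j+4i\delta_l$, $A_{l,s}'\xi\le2\cdot16^i\delta_l$, and $\gamma_l\ge256^i\gamma_j$. Therefore

$$V(l,s)\le\ell_j+\delta_l\big(4i+2\cdot16^i-256^i/4\big)\le\ell_j-2\delta_j.$$

(Case 2) Let $l\ge j$, and suppose that the $l$th word has a larger ν or that $e_{l,s}\ne e_{j,r}$. Then $\ell_l|e_{l,s}'e_{j,r}|\le\ell_j-4\delta_j$ and $A_{l,s}'\xi\le2\delta_j$. Again $V(l,s)\le\ell_j-2\delta_j$.

(Case 3) Let $l\ge j$ and $s=r$, and suppose that the two words share ν and $q_r$ but differ in one of $q_1,\dots,q_{r-1}$. Then $r\ge2$ and $\rho_{l,r-1}\ge16\rho_{j,r-1}$, so $V(l,s)\le\ell_j+\delta_j/8$.

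In all three cases $V(l,s)<V(j,r)$. The remaining terms are finitely many, and they have $s=r$ and the same prefix $(\nu,q_1,\dots,q_r)$ as the $j$th word. One of them attains the supremum, and each differs from the term $(j,r)$ by a constant. □

### 3.2. Distant Points Satisfying the Optimality Condition

**Theorem 8.** *For every $n\ge3$ there is a problem in $\mathbb R^n$ with one constraint that satisfies (A) and (3). The error $E_G$ of the strongly convex function φ in (5) satisfies the same lower bound.*

*Proof.* Fix a large $j$ and take ξ as in Lemma 7. The equation

$$\sum_{r=1}^k\lambda_rA_{j,r}+\gamma_j\xi=0\tag{6}$$

has the nonnegative solution

$$\lambda_k=\tau,\qquad\lambda_r=2\lambda_{r+1}+(\rho_{j,r}/\rho_{j,k})^2\quad(r<k).$$

If $k\ge2$, then $a\ge1$ and $N_\nu\to\infty$, so $\rho_{j,r}/\rho_{j,k}\to0$ for $r<k$. In all cases $\sum\lambda_r=(2^k-1)\tau+o(1)$, where the last term is nonnegative and independent of τ. We can thus choose $\tau\in[2^{-k},1]$ with $\sum\lambda_r=1$.

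By Lemma 7, φ has the subgradients

$$\big(\pm(\ell_j+\gamma_j)e_{j,r},\ A_{j,r}+\gamma_j\xi\big)$$

at points at distance $\gamma_j$ from $(0,\gamma_j\xi)$. By (6), their combination with weights $\lambda_r/2$ vanishes. Therefore

$$E_G(\gamma_j)\ge2^{-k}\gamma_j\rho_{j,k}=2^{-k}\sqrt{\delta_j\gamma_j}.\tag{7}$$

If the $j$th word begins with ν, then $\nu\le j+\nu_0$ and

$$j\ge\sum_{\nu/2\le\mu<\nu}N_\mu^k\ge\frac{\nu\,\varepsilon_\nu^{-ak/2}}C=\frac{\delta_j^{-p_n/2}}{C\log^2\nu}.$$

Hence $\delta_j\ge(j\log^2j)^{-2/p_n}/C$. Also $j\le C\log(1/\gamma_j)$, and the ratios $\gamma_j/\gamma_{j+1}$ are bounded. By monotonicity, (7) gives the bound (3) for $E_G$ at all small γ. Lemma 4 transfers it to $E_\partial$. □

**Remark 9.** Along a sequence of radii, the error can be arbitrarily close to order $\sqrt\gamma$. The proof of (7) remains valid if $\rho_{j,k}=16^j$ is replaced by any sequence with $\rho_{1,k}\ge16$ and $\rho_{j+1,k}\ge16\rho_{j,k}$. Given a positive nondecreasing function ω with $\omega(0^+)=0$, we can choose this sequence so that $\omega(j\gamma_j)\le\delta_j$. Then $\limsup_{\gamma\to0}E_\partial(\gamma)/(\omega(\gamma)\sqrt\gamma)=\infty$. A quantitative improvement on $o(\sqrt\gamma)$ must therefore allow exceptional radii, as (4) does.

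## 4. AN UPPER BOUND VIA BALANCED SEQUENCES

### 4.1. The Length of a Balanced Sequence

The following proposition contains the counting argument. In its application, $j$ numbers the radii at which the error is large, and the $g_{j,i}$ come from the vectors of Lemma 5. We put $\chi_1:=1$ and $\chi_i:=0$ for $i>1$.

**Proposition 10.** *Let $d\ge2$ and $K\ge1$, and let $\delta>0$ be sufficiently small in terms of $d$ and $K$. Suppose that $x_j,v_{j,i},g_{j,i}\in\mathbb R^d$ and $\theta_{j,i}\in[1,2]$, for $1\le j\le N$ and $1\le i\le d+1$, satisfy:*

(i) *$|g_{j,i}|\le K$, $|v_{j,i}|\le K$, and $\sum_i\theta_{j,i}g_{j,i}=0$.*

(ii) *$|x_1|\ge1$, $|x_{j+1}|\ge2|x_j|$, and $|g_{l,i}'x_j|\le K$ for $l\ge j$.*

(iii) *$(g_{j,i}-g_{l,i})'(x_j+v_{j,i})\ge\chi_i\delta/K-K\delta^2$ for $l>j$.*

*Then, with $C$ depending only on $d$ and $K$,*

$$N\le C\,\delta^{-1-\frac12\lfloor(d-1)^2/4\rfloor}\log^C(1/\delta).$$

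*Proof.* Put $w_{j,i}:=x_j+v_{j,i}$ and $\Lambda:=\lceil2\log_2(1/\delta)\rceil$. We arrange the indices in a tree of blocks, pass to a subset on which the relevant quantities have fixed sizes, and bound the branching of the tree by Lemma 6.

*Step 1: Blocks and coordinates.* The norms

$$\|y\|_j:=\max\Big\{|y|/|x_j|,\ \max_{l\ge j,\ i}|g_{l,i}'y|\Big\}$$

are nonincreasing in $j$. They satisfy $\|x_j\|_j\le K$ and $\|v_{l,i}\|_j\le K^2$ for all $j,l,i$.

For $r=0,\dots,d$ we define intervals of indices, called $r$-blocks, each carrying a subspace $Y_r$ of dimension $d-r$. The only $0$-block is $\{1,\dots,N\}$, with $Y_0=\mathbb R^d$. For $r<d$, cut each $r$-block, from left to right, into maximal intervals $[j_1,j_2]$ for which some $z_r\in Y_r$ has

$$\|z_r\|_{j_1}=1,\qquad\|z_r\|_{j_2}\ge\tfrac12.$$

These intervals are the $(r+1)$-blocks. For each of them, the Hahn–Banach theorem gives a linear form on $Y_r$ that equals $1$ at $z_r$ and is bounded by $2\|\cdot\|_{j_2}$. Let $Y_{r+1}$ be its kernel.

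By maximality, the norm on $Y_r$ is at least halved from the start of one $(r+1)$-block to the start of the next one in the same $r$-block. So, if $j<l$ lie in one $r$-block and $[j,l)$ contains Λ entire $(r+1)$-blocks, then

$$\|y\|_l\le\delta^2\|y\|_j\qquad(y\in Y_r).\tag{8}$$

The blocks containing $j$ provide a basis $z_0,\dots,z_{d-1}$. The vectors $z_0,\dots,z_{r-1}$, and the projection $\pi_r$ onto $Y_r$ along them, depend only on the $r$-block. By induction, $\|\pi_ry\|_l\le3^r\|y\|_l$ for all $l$ in that block. The $r$th coordinate of $y$ is at most $2\|\pi_ry\|_j$ in absolute value.

Let $w_{j,i}^s$ be the coordinates of $w_{j,i}$ in the basis of $j$, and put $a_{j,i}^s:=g_{j,i}'z_s$. All these numbers are $O(1)$, and so are the coordinates of $x_j$. If $j_1$ is the first index of the $d$-block of $j$, then $\|z_s\|_{j_1}\le1$ for all $s$, whence $|x_j|/|x_{j_1}|\le\|x_j\|_{j_1}=O(1)$. By (ii), every $d$-block has $O(1)$ elements.

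*Step 2: A first selection.* There are at most $2\Lambda$ $1$-blocks. Otherwise, let $j$ and $l$ be the first indices of the $1$-blocks numbered $\Lambda+1$ and $2\Lambda+1$. By (8), both $g_{j,i}'v_{j,i}$ and $g_{l,i}'w_{j,i}$ are $O(\delta^2)$. Summing (iii) with weights $\theta_{j,i}$ gives $\delta/K=O(\delta^2)$, a contradiction.

Let $m(j)$ be the least $r\in\{1,\dots,d-1\}$ such that at least Λ entire $(r+1)$-blocks precede $j$ in its $r$-block. Put $m(j):=d$ if there is no such $r$. The indices with $m(j)=m$ lie in at most $2\Lambda^m$ $m$-blocks. Hence there is a set $J$ of at least $N/\Lambda^C$ indices with the following properties:

- $m(j)$ has a constant value $m$ on $J$, and $J$ lies in one $m$-block.
- For each $r<d$, the position of the $(r+1)$-block of $j$ within its $r$-block is constant on $J$ modulo $\Lambda+1$.

If $m=d$, then $|J|=O(1)$ and we are done. Assume that $m<d$.

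For $j<l$ in $J$, let $r(j,l)$ be the largest $r$ such that $j$ and $l$ lie in the same $r$-block. If $r=r(j,l)<d$, then (8) gives $g_{l,i}'\pi_rw_{j,i}=O(\delta^2)$. In that case (iii) becomes

$$\sum_{s<d}a_{j,i}^sw_{j,i}^s-\sum_{s<r(j,l)}a_{l,i}^sw_{j,i}^s\ge\chi_i\delta/K-O(\delta^2).\tag{9}$$

Applying (8) between the start of the $m$-block and $j\in J$, we also get $\|\pi_mv_{j,i}\|_j=O(\delta^2)$. So the coordinates of $v_{j,i}$ with $s\ge m$ are $O(\delta^2)$. We now change the numbers $w_{j,i}^s$ by $O(\delta^2)$ so that $|w_{j,i}^s|\ge\delta^2$ always, and so that $w_{j,i}^s$ is independent of $i$ for $s\ge m$. Inequality (9) is preserved. Put $P_{j,i}^r:=\sum_{s\ge r}a_{j,i}^sw_{j,i}^s$. By (i),

$$\sum_i\theta_{j,i}P_{j,i}^r=0\qquad(m\le r<d).\tag{10}$$

*Step 3: A second selection.* We sort the indices by signs and dyadic sizes, which reduces $|J|$ by a factor of at most $\Lambda^C$. Afterwards, for each $i$ and $s$, the numbers $w_{j,i}^s$, $j\in J$, have one sign and agree within a factor of $2$. Also, there are $b_m,\dots,b_{d-1}\in[\delta,1]$ with

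$$\delta+\max_i|P_{j,i}^r|\asymp b_r\qquad(j\in J,\ m\le r<d).$$

Put $b_r:=1$ for $r<m$, and $\bar b_r:=\min_{s\le r}b_s$. Then $P^r_{j,i}=O(b_r)$ for every $r$.

For $1\le s\le d-2$ and each $i$, we further require that the ratios $w_{j,i}^s/w_{j,i}^{s-1}$, $j\in J$, agree within a factor $1+O(\bar b_s/b_s)$. This already holds if $\bar b_s=b_s$. Otherwise $s>m$, so the ratio does not depend on $i$, and the requirement reduces $|J|$ by a factor $O(b_s/\bar b_s)$. For the final set $J$ we have

$$N\le C\Lambda^C\,|J|\prod_{s=1}^{d-2}\frac{b_s}{\bar b_s}.\tag{11}$$

Fix $j_0\in J$. For the rest of this step, fix $i$ and omit it from the notation. Put

$$\tau_j:=\frac{w_j^0}{w_{j_0}^0},\qquad\omega_j^s:=\frac{w_j^s}{\tau_jw_{j_0}^s},\qquad\eta_j^s:=\omega_j^s-\omega_j^{s-1}.$$

Then $\tau_j\in[\frac12,2]$, $\omega_j^0=1$, $\omega_j^s\asymp1$, and $\eta_j^s=O(\bar b_s/b_s)$ for $1\le s\le d-2$. For arbitrary $j,l\in J$ and $r\le d-1$, define the numbers

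$$H_l^r(j):=\frac1{\tau_j}\sum_{s<r}a_l^sw_j^s,\qquad Z_l^{s,r}:=\sum_{s\le t<r}a_l^tw_{j_0}^t.$$

Summation by parts gives, for $s<r$,

$$H_l^r(j)-H_l^s(j)=Z_l^{s,r}\omega_j^s+\sum_{s<t<r}Z_l^{t,r}\eta_j^t.\tag{12}$$

We claim that $Z_l^{s,r}=O(b_s+b_r)$, and argue by downward induction on $s$. For $j=l$, the left side of (12) is $(P_l^s-P_l^r)/\tau_l=O(b_s+b_r)$. By the induction hypothesis, the term with index $t$ is $O(\bar b_t+b_r)$, and $\bar b_t\le b_s$. This proves the claim. Consequently, for all $j,l\in J$ and $1\le s<r\le d-1$,

$$Z_l^{s,r}\eta_j^s=O(\bar b_s+b_r),\qquad H_l^r(j)-H_l^s(j)=O(b_s+b_r).\tag{13}$$

Finally, (12) with $s=0$ shows that $H_l^r(j)$ is an affine function of $(\eta_j^1,\dots,\eta_j^{r-1})$, with gradient $(Z_l^{1,r},\dots,Z_l^{r-1,r})$.

*Step 4: The drop of a block.* From now on we replace each block by its intersection with $J$, keep track of its level, and discard the empty ones. For a block $Q$ of level at least $m$ and an index $l\in J$ after $Q$, write $r(Q,l)$ for the common value of $r(j,l)$, $j\in Q$. Define functions on $J$ by

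$$\Psi_{Q,i}:=\max\big(\{-C_0\}\cup\{H_{l,i}^{r(Q,l)}\mid l\in J\text{ after }Q\}\big),$$

where $C_0$ is a large constant. If $Q$ is an $(r+1)$-block with $r\ge m$, its drop is

$$D(Q):=\max\big\{H_{l,i}^r(j)-\Psi_{Q,i}(j)\mid l\in Q,\ j\in J,\ 1\le i\le d+1\big\}.$$

For $j\in Q$, inequality (9) and the choice of $C_0$ give

$$\tau_{j,i}D(Q)\ge-P_{j,i}^r+\chi_i\delta/K-O(\delta^2).$$

Summing with weights $\theta_{j,i}$ and using (10), we get $D(Q)\ge\delta/C$. Hence $-P_{j,i}^r\le CD(Q)$ for all $i$, and (10) gives $|P_{j,i}^r|\le CD(Q)$. Thus

$$D(Q)\ge b_r/C.\tag{14}$$

*Step 5: Counting the blocks.* Give the $m$-block the weight $\beta:=1$. If $Q$ is an $r$-block, $m\le r<d$, and $Q_1,\dots,Q_M$ are its $(r+1)$-blocks in increasing order, put

$$\beta(Q_\nu):=\min\{\beta(Q),D(Q_\nu)\}.$$

By (14), all weights are at least $\delta/C$. We first check that

$$H_{l,i}^r\le\Psi_{Q,i}+C(\beta(Q)+b_r)\qquad(l\in Q).\tag{15}$$

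If $\beta(Q)=1$, this holds because all the functions involved are $O(1)$. Otherwise $\beta(Q)=D(Q^*)$ for an $(s+1)$-block $Q^*\supseteq Q$ with $m\le s<r$. By (13),

$$H_{l,i}^r\le H_{l,i}^s+C(b_s+b_r)\le\Psi_{Q^*,i}+D(Q^*)+C(b_s+b_r).$$

Since $\Psi_{Q^*,i}\le\Psi_{Q,i}$ and $b_s\le CD(Q^*)$, this proves (15).

Now fix $i$. For $\nu=0,\dots,M$, let $\Psi_\nu$ be the maximum of $\Psi_{Q,i}$ and the functions $H^r_{l,i}$ with $l\in Q_{\nu+1}\cup\dots\cup Q_M$. Then $\Psi_\nu=\Psi_{Q_\nu,i}$ for $\nu\ge1$, and (15) bounds $\Psi_0-\Psi_M$. We apply Lemma 6 with $\Omega=J$ and $q=r-1$, taking for $V$ the set of ν such that $D(Q_\nu)$ is attained with this $i$. By (13) and (14), we may take $\sigma_s=C(\bar b_s+b_r)$ and $b=b_r/C$. Summing over $i$, we obtain

$$\sum_{\nu=1}^MD(Q_\nu)\le C(\beta(Q)+b_r)\,\Gamma_r,\qquad\Gamma_r:=\prod_{s=1}^{r-1}\max\{1,\bar b_s/b_r\}^{1/2}.$$

It follows that

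$$\sum_{\nu=1}^M\beta(Q_\nu)\le C\,\Gamma_r\,\beta(Q).$$

Indeed, this is immediate if $\beta(Q)\ge b_r$. If $\beta(Q)<b_r$, then (14) gives $M\le C\Gamma_r$, and we use $\beta(Q_\nu)\le\beta(Q)$.

We iterate this inequality from $r=m$ to $r=d-1$. Each $d$-block has weight at least $\delta/C$ and has $O(1)$ elements. Therefore

$$|J|\le C\delta^{-1}\prod_{r=1}^{d-1}\Gamma_r.\tag{16}$$

*Step 6: The exponent.* Write $b_r=\delta^{\alpha_r}$ with $\alpha_r\in[0,1]$, and put $\bar\alpha_r:=\max_{s\le r}\alpha_s$. By (11) and (16), $N\le C\Lambda^C\delta^{-1-X/2}$, where

$$X:=2\sum_{s=1}^{d-2}(\bar\alpha_s-\alpha_s)+\sum_{1\le s<r\le d-1}\max\{0,\alpha_r-\bar\alpha_s\}.$$

Replacing $\alpha_{d-1}$ by $1$ does not decrease $X$, so assume that $\alpha_{d-1}=1$.

For $0<t<1$, consider the indices $r\in\{1,\dots,d-1\}$. Let $k_1\ge1$ be the number of those with $\alpha_r>t$, let $k_2$ be the number that precede the first of these, and put $k_3:=d-1-k_1-k_2$. Writing each difference in $X$ as the length of an interval of values of $t$, we find

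$$X=\int_0^1(2k_3+k_1k_2)\,dt.$$

If $k_1=1$, then $k_3=0$, because $\alpha_{d-1}>t$. So in all cases

$$2k_3+k_1k_2\le k_1(k_2+k_3)\le\lfloor(d-1)^2/4\rfloor.$$

This completes the proof. □

### 4.2. The Error of the Optimality Condition

**Theorem 11.** *Let $n\ge3$ and assume (A). For small $\delta>0$, the number of integers $\kappa\ge0$ with $E_\partial(2^{-\kappa})^2>\delta\,2^{-\kappa}$ is at most $C\delta^{-p_n/2}\log^C(1/\delta)$.*

*Proof.* We use the normalization of Lemma 5 and put $\Lambda:=\lceil2\log_2(1/\delta)\rceil$. Take any finite set of such radii $2^{-\kappa}$. Discard the Λ largest and keep every Λth of the others. The radii $\gamma_j$ that remain satisfy $\gamma_1\le\delta^2$ and $\gamma_{j+1}\le\delta^2\gamma_j$.

For each $j$, choose $\tilde x_j\in F$ that satisfies (2) at radius $\gamma_j$ and has $|\tilde x_j|^2>\delta\gamma_j$. Take $t_{j,i},y_{j,i},u_{j,i},\lambda_{j,i}$ from Lemma 5, numbered so that $\lambda_{j,1}\ge1/n$. Since $T$ is finite, we can keep a fraction $\Lambda^{-C}$ of the indices so that, for each $i$, the index $t_{j,i}$ does not depend on $j$ and one of the following holds:

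- There is $\mu_i>0$ with $\mu_i\le\lambda_{j,i}\le2\mu_i$ for all $j$. We then put $\mu_{j,i}:=\mu_i$ and $\theta_{j,i}:=\lambda_{j,i}/\mu_i$.
- We have $\lambda_{j,i}\le\delta^2$ for all $j$. We then put $\mu_{j,i}:=\lambda_{j,i}$ and $\theta_{j,i}:=1$.

We apply Proposition 10 in $c^\perp$, whose dimension is $d=n-1$. Let $\Pi y:=y-(c'y)\hat x$, let $g_{j,i}$ be the orthogonal projection of $\mu_{j,i}u_{j,i}$ on $c^\perp$, and put

$$x_j:=\Pi\tilde x_j/\gamma_j,\qquad v_{j,i}:=\Pi(y_{j,i}-\tilde x_j)/\gamma_j.$$

Hypothesis (i) follows from Lemma 5. Since $u_{l,i}'\hat x=-1$, we have

$$g_{l,i}'\Pi y=\mu_{l,i}(u_{l,i}'y+c'y).$$

By Lemma 5(ii) and (iii), $\mu_{l,i}u_{l,i}'y\le C\gamma_l$ whenever $f_{t_{l,i}}(y)\le0$.

To check (ii), note that $0\le c'\tilde x_j\le C\gamma_j$ and $\gamma_j\le\delta^2$. Together with the bounds on $|\tilde x_j|$, this gives

$$\tfrac12\sqrt{\delta/\gamma_j}\le|x_j|\le C/\sqrt{\gamma_j}.$$

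So $|x_1|\ge1$ and $|x_{j+1}|\ge2|x_j|$ for small δ. Taking $y=\tilde x_j$ above, we get $g_{l,i}'x_j\le C$ for $l\ge j$ and all $i$. The relation $\sum_i\theta_{l,i}g_{l,i}=0$ then gives $|g_{l,i}'x_j|\le C$.

To check (iii), let $l>j$. Then

$$\begin{aligned}\gamma_j(g_{j,i}-g_{l,i})'(x_j+v_{j,i})&=\mu_{j,i}u_{j,i}'y_{j,i}-\mu_{l,i}u_{l,i}'y_{j,i}+(\mu_{j,i}-\mu_{l,i})c'y_{j,i}\\&\ge\mu_{j,i}|y_{j,i}|^2/C-C\gamma_l-C\delta^2\gamma_j.\end{aligned}$$

Here $|y_{j,i}|^2\ge\delta\gamma_j/2$, $\mu_{j,1}\ge1/(2n)$, and $\gamma_l\le\delta^2\gamma_j$. So (iii) holds with a constant $K$ independent of δ.

Proposition 10 bounds the number of retained radii by $C\delta^{-p_n/2}\Lambda^C$. The selections change this bound only by a power of Λ. □

**Corollary 12.** *Let $n\ge3$. Let $E$ be either the error $E_\partial$ of a problem in $\mathbb R^n$ satisfying (A), or the error $E_G$ of a finite valued strongly convex function on $\mathbb R^{n-1}$. Then:*

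(i) *$E(\gamma)=o(\sqrt\gamma)$, and $\int_0^1(E(\gamma)/\sqrt\gamma)^p\,d\gamma/\gamma<\infty$ for every $p>p_n$.*

(ii) *If $0<\alpha<1/p_n$, then $E(2^{-\kappa})\le2^{-\kappa/2}\kappa^{-\alpha}$ for all positive integers κ outside a set of density zero.*

*In both settings there is an example for which the integral diverges for every $p<p_n$, and for which the inequality in (ii) fails for all large κ whenever $\alpha>1/p_n$.*

*Proof.* By Lemma 4, the bound of Theorem 11 holds for both errors. Hence the numbers $e_\kappa:=2^\kappa E(2^{-\kappa})^2$ tend to zero. Summing that bound over dyadic values of δ shows that $\sum e_\kappa^{p/2}<\infty$ for $p>p_n$. Since $E$ is nondecreasing, (i) follows.

The number of $\kappa\le M$ with $e_\kappa>\kappa^{-2\alpha}$ is at most the number with $e_\kappa>M^{-2\alpha}$. This is $O(M^{\alpha p_n}\log^CM)=o(M)$, which proves (ii). The examples are those of Theorem 8. □

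Our last example shows that the finiteness of $T$ cannot be dropped from Theorem 11 and Corollary 12, even for a compact family of smooth and uniformly strongly convex constraints.

**Example 13.** Let $|c|=1$ and consider the semi-infinite system

$$\{|x+t|^2-4\le0,\ t\in\mathbb R^n,\ |t|=1\}.$$

Its feasible set is the closed unit ball, as in Example 3. The origin is a Slater point, and $x^*=-c$. Given a unit vector $x$, put $t:=2(x'x^*)x^*-x$ and $y:=2x^*-t$. Then $|t|=1$, and the constraint with index $t$ is active at $y$ with gradient $-4c$. Moreover,

$$|y-x|=2(1-x'x^*)=|x-x^*|^2.$$

Thus $E_\partial(\gamma)\ge\sqrt\gamma$ for $0<\gamma<1$, and the integral (4) diverges for every $p>0$.

## REFERENCES

1. E. M. Bronshtein and L. D. Ivanov (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* 16:852–853.
2. D. Davis and L. Jiang (2022). A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064.
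3. R. M. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10:227–236.
4. B. Gebken (2024). Analyzing the speed of convergence in nonsmooth optimization via the Goldstein subdifferential with application to descent methods. arXiv:2410.01382.
5. M. A. Goberna, M. A. López, and M. I. Todorov (2003). Extended active constraints in linear optimization with applications. *SIAM J. Optim.* 14:608–619.
6. A. A. Goldstein (1977). Optimization of Lipschitz continuous functions. *Math. Programming* 13:14–22.
7. S. Kong and A. S. Lewis (2024). Lipschitz minimization and the Goldstein modulus. arXiv:2405.12655.
8. A. S. Lewis and F. M. Pirani (2026). Strong growth and Goldstein subgradients in piecewise smooth optimization. arXiv:2608.20642.
9. J. E. Martínez-Legaz, M. I. Todorov, and C. A. Zetina (2014). γ-active constraints in convex semi-infinite programming. *Numer. Funct. Anal. Optim.* 35:1078–1094.
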